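\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Coalition-free dynamics of cooperative\\ pulse-coupled networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which cooperative pulse-coupled networks force two or more cells to spike simultaneously, whatever the free dynamics of the cells. Let $\rho$ be the spectral radius and $\delta$ the largest entry of the matrix of interactions, each divided by the threshold of the receiving cell. If $\rho\geq1$, simultaneous spikes recur along every orbit. Our main theorem is a converse for weak pulses: if $\rho<1$ and $\delta\leq c(1-\rho)^9$, then suitable cells of dimension at most two have a periodic orbit on which they spike one at a time. The constant $c$ depends neither on the number of cells nor on the graph. The same conclusion holds if $2\rho+\delta<1$. One-dimensional cells avoid simultaneous spikes if all the interactions are positive and $4\rho+2\delta<1$. The proofs rest on an exact combinatorial criterion, which is a matrix generalization of the pinwheel scheduling problem.
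\end{abstract}

{\noindent\footnotesize {\em MSC} 2020: Primary: 37N25, 92B20; Secondary: 34D06, 90B35, 05D40.}

\section{Introduction}

Neurons, pacemaker cells and fireflies are often modelled as units that charge slowly, spike at a threshold, and communicate only through their spikes. When the pulses are positive, one spike can push other cells over their thresholds, so that several cells spike at the same instant. Mirollo and Strogatz \cite{MS} proved that identical concave oscillators with equal all-to-all coupling end up spiking together from almost every initial state. Results for similar but non identical cells were obtained in \cite{Bo,SU}.

Catsigeras \cite{C1,C2}, extending her work with Guiraud \cite{CG}, found a statement in which the equations of the cells play no role. Let $\theta_j$ be the threshold, or goal, of the cell $j$, and let $\Delta_{ij}>0$ be the pulse from $i$ to $j$. If the number $m>3$ of cells satisfies
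\begin{equation}\label{large}
\sqrt m>1+\max_j\theta_j\big/\min_{i\neq j}\Delta_{ij},
\end{equation}
then all the cells spike together infinitely often, for every free dynamics and every initial state. The weighted graph alone forces this \emph{grand coalition}.

\subsection{The question and the method}

We study the opposite end of this phenomenon: \emph{which weighted graphs force any coalition at all?} In other words, when can the cells be chosen so that they spike one at a time forever?

Write $w_{ij}=\Delta_{ij}/\theta_j$, and let $\rho$ be the spectral radius and $\delta$ the largest entry of $W=(w_{ij})$. A cell that always spikes alone keeps every pulse it receives until its next spike. Hence the spiking rates $r_j$ satisfy $\sum_i r_iw_{ij}<r_j$, and so $\rho<1$. This balance of rates is elementary. It is not sufficient, because the spikes must also be put in an \emph{order} in which no pulse takes a cell to its goal. We give a network with $\rho<0.36$ and $\delta=1/2$ that has no such order.

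One might expect the ordering obstruction to grow with the network. Many fast cells, each listening to a different set of slow cells, can detect any irregularity in the order of the latter, and then feed it back. We prove that the obstruction nevertheless disappears as $\delta\to0$, uniformly over all sizes and all graphs.

\subsection{The network as a scheduling problem}

In the \emph{pinwheel problem} of Holte et al.\ \cite{Ho}, one task is performed each day, and the task $j$ must be performed at least once in every $K_j$ consecutive days. The condition $\sum_j1/K_j\leq1$ is necessary, and Kawamura \cite{Ka} proved that $\sum_j1/K_j\leq5/6$ is sufficient. With $K=\min_jK_j$, G\k{a}sieniec et al.\ \cite{Ga} proved that $\sum_j1/K_j\leq1-O(K^{-1/2})$ is also sufficient. The error term was recently reduced to $O(K^{-1}\log^3K)$ in \cite{Pin}.

Our question turns out to be exactly the pinwheel problem when $\Delta_{ij}$ does not depend on the sender $i$. In that case all the cells age by a common clock, the total number of spikes. A common clock is also present in generalizations such as \cite{Me}. A general matrix has none, since the urgency of a cell depends on \emph{which} cells have spiked. Our main theorem extends the asymptotic theorem of \cite{Ga} to arbitrary nonnegative matrices, with $\rho$ in place of $\sum_j1/K_j$. It does not improve the error terms known in the pinwheel case.

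\subsection{The hypotheses}

The interactions are instantaneous and nonnegative. They need not be symmetric, and no bound on the degrees of the graph is assumed. The statements on robustness and on one-dimensional cells require that all the interactions be positive.

When we prove that coalitions can be avoided, the graph is given and we design the free dynamics. This complements the problem of Memmesheimer and Timme \cite{MT}, who fix the cells and design the couplings that produce a prescribed pattern of spikes.

\subsection{The results}

\subsubsection{Results about the threshold}

Theorem \ref{thmMain} shows that for weak pulses the threshold is $\rho=1$. If $\rho\geq1$, clusters of more than $1+(\rho-1)/\delta$ cells are forced. If $\rho<1$ and $\delta\leq c(1-\rho)^9$, not even a pair is forced. The second assertion is the main result of the paper.

Its constant $c$ is very small, and we have not optimized the exponent. Theorem \ref{thmExplicit} gives the explicit sufficient condition $2\rho+\delta<1$. Both theorems use cells of dimension at most two. For the usual one-dimensional integrate and fire cells, with positive interactions, Theorem \ref{thmOneD} gives the sufficient condition $4\rho+2\delta<1$. We do not know whether one-dimensional cells can reach the threshold $\rho=1$ uniformly in the graph.

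\subsubsection{Results about the exact criterion}

Theorem \ref{thmCriterion} characterizes the networks that force coalitions by a condition on cyclic words. Corollary \ref{corPinwheel} uses it to transfer known theorems on pinwheel scheduling to networks whose pulses do not depend on the sender.

\medskip

Section \ref{secDef} describes the model and Section \ref{secStat} contains the statements. The proofs occupy Sections \ref{secCriterion} to \ref{secCor}.

\section{Definitions and assumptions}\label{secDef}

We use the model of \cite{C1}, with the avalanche rule spelled out in \cite{C2,CG}. The set of cells is $V=\{1,\dots,m\}$, with $m\geq2$.

\begin{definition}{\bf (Free dynamics)}
The state $x_j$ of the cell $j$ follows an autonomous flow on a compact manifold $X_j$, possibly with boundary and corners. Its \emph{satisfaction variable} $S_j=S_j(x_j)$ starts in $[0,\theta_j)$ and, between spikes of the network, obeys
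\[
dS_j/dt=g_j(x_j),
\]
where $g_j$ is a positive $C^1$ function. There is exactly one state with $S_j=0$, called the \emph{reset state}.
\end{definition}

\begin{definition}{\bf (Interactions and clusters)}
A \emph{cooperative network} consists of goals $\theta_j>0$ and interactions $\Delta_{ij}\geq0$, with $\Delta_{jj}=0$. It is \emph{fully cooperative} if $\Delta_{ij}>0$ for all $i\neq j$.

Let $t_1<t_2<\cdots$ be the instants at which some cell reaches its goal. The \emph{cluster} $I_n$ is the smallest set of cells that contains every $j$ with
\[
S_j(t_n^-)+\sum_{i\in I_n}\Delta_{ij}\geq\theta_j .
\]
At $t_n$ the cells of $I_n$ \emph{spike} and go to their reset states. For any other cell $j$, the variable $S_j$ increases by $\sum_{i\in I_n}\Delta_{ij}$.
\end{definition}

From now on we divide $S_j$ by $\theta_j$. Then all the goals equal $1$, and the interactions are the entries $w_{ij}$ of $W$.

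\begin{remark}\label{remZeno}
Only finitely many numbers in $[0,1)$ are sums of entries of $W$, repetitions allowed. So a cell that reaches its goal by free motion after a reset needs a time bounded away from zero to do so. Therefore the instants $t_n$ do not accumulate. Since $\min g_j>0$, every cell spikes infinitely often.
\end{remark}

\begin{definition}{\bf (Forced coalitions)}
We reserve the word \emph{coalition} for clusters of at least two cells. A network \emph{forces coalitions} if, for all free dynamics and all initial states, infinitely many clusters are coalitions. An orbit is \emph{coalition-free} if all its clusters are singletons.

An orbit is \emph{robust} if its sequence of clusters is unchanged by all sufficiently small perturbations of the initial state, the goals, the interactions and the functions $g_j$. (In the cells that we construct, $g_j$ determines the flow.)
\end{definition}

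\begin{definition}{\bf (Schedules and loads)}
A \emph{schedule} is a finite cyclic word in which every letter of $V$ occurs. A \emph{gap of $j$} is the subword strictly between an occurrence of $j$ and the next one. Its \emph{load} is the sum of $w_{ij}$ over its letters $i$, counted with multiplicity. The \emph{load of the schedule} is the largest load of a gap.
\end{definition}

\section{Statements of the theorems}\label{secStat}

\begin{theorem}{\bf (Threshold for weak pulses)}\label{thmMain}
There is an absolute constant $c>0$ such that every cooperative network has the following properties.

\noindent{\bf (a)} If $\rho\geq1$, the network forces coalitions. More precisely, for all free dynamics and all initial states, $\#I_n>1+(\rho-1)/\delta$ for infinitely many $n$.

\noindent{\bf (b)} If $\rho<1$ and $\delta\leq c(1-\rho)^9$, there are free dynamics of dimension at most two with a periodic coalition-free orbit. If the network is fully cooperative, this orbit can be made robust.
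\end{theorem}

Part (a) is proved in Section \ref{secCriterion} and Part (b) in Section \ref{secMain}.

\begin{theorem}{\bf (An explicit condition)}\label{thmExplicit}
The conclusion of Theorem {\rm\ref{thmMain}(b)} holds for every cooperative network with $2\rho+\delta<1$. This becomes false if the coefficient $2$ is replaced by any number smaller than $\sqrt2$.
\end{theorem}

A pulse $w_{ij}\geq1$ obviously forces coalitions. So if a nonzero matrix $W$ is multiplied by a growing factor, coalitions become forced when the factor is between $1/(2\rho+\delta)$ and $1/\max\{\rho,\delta\}$.

\begin{theorem}{\bf (One-dimensional cells)}\label{thmOneD}
If the network is fully cooperative and $4\rho+2\delta<1$, there are free dynamics $dS_j/dt=g_j(S_j)$ for which the orbit of the synchronized state $S_1=\dots=S_m=0$ is coalition-free and robust. Its sequence of clusters is eventually periodic.
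\end{theorem}

Theorems \ref{thmExplicit} and \ref{thmOneD} are proved in Section \ref{secExplicit}.

\begin{theorem}{\bf (Exact criterion)}\label{thmCriterion}
A cooperative network forces coalitions if and only if it has no schedule of load smaller than $1$. If it has such a schedule, the conclusion of Theorem {\rm\ref{thmMain}(b)} holds.
\end{theorem}

Theorem \ref{thmCriterion} is proved in Section \ref{secCriterion}.

\begin{corollary}{\bf (Pulses independent of the sender)}\label{corPinwheel}
Suppose that $\Delta_{ij}=\Delta_j>0$ for all $i\neq j$, and put $K_j=\lceil\theta_j/\Delta_j\rceil$.

\noindent{\bf (a)} The network forces coalitions if and only if the pinwheel problem with periods $K_1,\dots,K_m$ has no solution.

\noindent{\bf (b)} It forces coalitions if $\sum_j1/K_j>1$, and it does not if $\sum_j1/K_j\leq5/6$. Both constants are optimal.

\noindent{\bf (c)} For unit pulses and integer goals written in binary, deciding whether the network forces coalitions is {\rm PSPACE}-complete.
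\end{corollary}

The corollary is proved in Section \ref{secCor}.

\section{The proof of the exact criterion}\label{secCriterion}

\begin{lemma}\label{lemCyclic}
Suppose that $\#I_n\leq s$ for all large $n$ along some orbit. Then there is a cyclic sequence of sets of size at most $s$, covering $V$, with the following property. For each $j$, the sets strictly between two consecutive sets containing $j$ send a total weight smaller than $1$ to $j$.
\end{lemma}

\begin{proof}
Let $z_j(n)$ be the weight that $j$ has received since its last spike, measured just after $t_n$. Then $z_j(n)\leq S_j(t_n)<1$. By Remark \ref{remZeno}, there are arbitrarily large $n<n'$ such that $z(n)=z(n')$ and the sets $I_{n+1},\dots,I_{n'}$ cover $V$. Repeating this block of sets periodically reproduces the same vectors $z$, whose entries are all smaller than $1$.
\end{proof}

\subsection{Proof of Theorem \ref{thmMain}, Part (a)}

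Apply Lemma \ref{lemCyclic} with $s=\limsup_n\#I_n$, and let $n_j\geq1$ be the number of sets that contain $j$. Each of these sets sends at most $(s-1)\delta$ to $j$. Therefore
\[
\sum_in_iw_{ij}<n_j\big(1+(s-1)\delta\big)\qquad\text{for all }j.
\]
It follows that $\rho<1+(s-1)\delta$, which is the assertion. \qed

\subsection{Proof of Theorem \ref{thmCriterion}}

If coalitions are not forced, Lemma \ref{lemCyclic} with $s=1$ gives a schedule of load smaller than $1$. Conversely, suppose that such a schedule is given. We build cells that identify their current gap from the time they wait for its first pulse.

\medskip\noindent\emph{The spiking instants.}
If a repeated letter has a gap of load zero, delete one of the two occurrences that bound this gap. The load of the schedule does not increase. Repeat this as long as possible, and call the result $a_1\cdots a_p$. Now a cell $j$ with $w_{ij}=0$ for all $i$ occurs once, and all the gaps of the other cells have positive load.

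Choose rationally independent numbers $\tau_1,\dots,\tau_p\in(1,2)$, with sum $T$. Extend $a_n$ and $\tau_n$ periodically, and put $t_{n+1}=t_n+\tau_n$. We shall make $a_n$ spike alone at $t_n$. A cell without inputs is given the constant speed $1/T$.

Let $j$ be any other cell, and let $w_*$ be the smallest positive entry of $W$. Each gap $G$ of $j$ corresponds to a time interval between two of its intended spikes. Denote by
\begin{itemize}
\item $\ell_G\in[w_*,1)$ the load of $G$;
\item $\alpha_G$ and $\beta_G$ the times from the start of the interval to the first and to the last nonzero pulse that $j$ receives in it;
\item $\gamma_G$ the time from this last pulse to the end of the interval.
\end{itemize}
By rational independence, different gaps of $j$ have different values of $\alpha_G$. Choose $\eta>0$ so small that, for all the gaps of all such cells,
\[
\eta T<\frac{w_*}4,\qquad \eta T<\frac{1-\ell_G}2,\qquad
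v_G:=\frac{1-\ell_G-\eta\beta_G}{\gamma_G}\geq2p\eta .
\]

\noindent\emph{The cells.}
Take $X_j=\{(S,y):0\leq y\leq S\leq2\}$, with reset state $(0,0)$. Pulses change only $S$, and the flow is
\[
\dot S=g_j(S,y),\qquad \dot y=\chi(S-y)\,g_j(S,y).
\]
Here $\chi$ is smooth with values in $[0,1]$, equal to $1$ on $[0,w_*/4]$ and to $0$ on $[w_*/2,\infty)$. Choose $g_j$ smooth and positive, equal to $\eta$ for $S\leq w_*/2$, and such that for $y$ in a neighbourhood of $\eta\alpha_G$,
\begin{equation}\label{speeds}
g_j(S,y)=\eta\ \text{ if }S\leq\ell_G-w_*/2,\qquad
g_j(S,y)=v_G\ \text{ if }S\geq\ell_G-w_*/4 .
\end{equation}
These requirements are compatible because the $\alpha_G$ are distinct and $\ell_G\geq w_*$.

Suppose that $j$ is reset at the start of $G$ and receives the intended pulses. It moves along the diagonal until the first pulse, after which $y$ stays equal to $\eta\alpha_G$. Before the last pulse we have $S\leq\ell_G-w_*+\eta T$, so the speed remains $\eta$. The last pulse brings $S$ to $\ell_G+\eta\beta_G<1$. The cell then moves with speed $v_G$ and reaches $1$ exactly at the end of the interval. This holds for every gap of every cell, so we have a periodic coalition-free orbit.

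\medskip\noindent\emph{Robustness.}
Assume that the network is fully cooperative. Then the gap $G$ that ends at $t_{n+1}$ has its last pulse at $t_n$, so $\gamma_G=\tau_n$. Start the orbit between two spikes and fix a small $\zeta>0$. Perturb the data by at most $\xi$, where $\xi$ is small compared with $\zeta$. By continuity, the first $2p$ clusters are unchanged, and the intervals $\tau_k'$ between them satisfy $|\tau_k'-\tau_k|\leq\zeta$.

Suppose that this remains true up to the $n$-th spike. Every cell was reset within the last $p$ spikes. So its state is within $O(\zeta+\xi)$ of the unperturbed one, with constants independent of $n$, and it lies in the same region of constant speed. The cell $a_{n+1}$ therefore reaches its goal after the time
\[
\tau_n'=\frac{1-\ell_G-\eta\beta_G'}{v_G}+O(\xi),
\]
where $\beta'_G$ is the time since its reset. As $|\beta_G'-\beta_G|\leq p\zeta$, we obtain $|\tau_n'-\tau_n|\leq\zeta/2+O(\xi)\leq\zeta$. Meanwhile the other cells move with speed $\eta+O(\xi)$, and they stay below their goals even after the new pulse. By induction, no cluster changes. \qed

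\section{The proof of the threshold for weak pulses}\label{secMain}

Part (b) of Theorem \ref{thmMain} follows from a statement about matrices.

\begin{proposition}\label{propMain}
There is an absolute constant $\eps_0\in(0,1/200]$ with the following property. If $0<\eps\leq\eps_0$, $\rho<1-\eps$ and $\delta\leq\eps^9$, then $W$ has a schedule of load smaller than $1+150\eps$.
\end{proposition}

In its proof the activity of each cell starts as a fluid, that is, a nonatomic measure on a circle. We replace fluid by spikes, one class of cells at a time. A cell that is still fluid adapts to the spikes already placed, however irregular they are. A cell whose spikes are placed cannot adapt. We order the classes so that the influence of the later choices on such a cell is small and sparse enough for the following lemma.

\subsection{A rounding lemma}

The lemma is a variant of the theorem of Harris and Srinivasan \cite{HS} on packing problems with bounded column sums. We prove the form that we need, by an induction in the style of the local lemma \cite{EL} and of Rosenfeld's counting argument \cite{Ro}.

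\begin{lemma}\label{lemRound}
Let $0<\eps\leq1/3$, and let $(\omega_B)$ be a finite family of independent random elements. For each $J$ in a finite set, let $Y_J=\sum_BY_{J,B}$, where $Y_{J,B}\in[0,b_J]$ is a function of $\omega_B$. Let $t_J\geq b_J>0$ and $p_J=\exp(-\eps t_J/b_J)$. Assume that
\begin{equation}\label{roundHyp}
p_J\leq\frac12\ \text{ for all }J,\qquad
\sum_J\frac{p_J}{t_J}\,\E Y_{J,B}\leq\frac\eps2\ \text{ for all }B .
\end{equation}
Then, with positive probability, $Y_J\leq(1+3\eps)\E Y_J+3t_J$ for all $J$.
\end{lemma}

\begin{proof}
Put $s_J=(1+3\eps)\E Y_J+t_J$. Let $f_J$ equal $1$ up to $s_J+t_J$, vanish from $s_J+2t_J$ on, and be affine in between. For a set $U$ of indices $B$ and a set $\mathcal K$ of indices $J$, write
\[
Y_J(U)=\sum_{B\in U}Y_{J,B},\qquad
\Phi_{\mathcal K}(U)=\prod_{J\in\mathcal K}f_J(Y_J(U)),\qquad
Z_{\mathcal K}(U)=\E\,\Phi_{\mathcal K}(U).
\]
Since $Z_{\mathcal K}(\emptyset)=1$, it is enough to prove that
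\begin{equation}\label{ratio}
Z_{\mathcal K}(U\cup\{B\})\geq(1-\eps)Z_{\mathcal K}(U)\qquad\text{for all $\mathcal K$, all $U$ and all }B\notin U.
\end{equation}
We use induction on $\#U$. For $Q\subset U$, the induction hypothesis gives $Z_{\mathcal K}(U\setminus Q)\leq(1-\eps)^{-\#Q}Z_{\mathcal K}(U)$. Also $\Phi_{\mathcal K}(U)\leq\Phi_{\mathcal K}(U\setminus Q)$.

Fix $J$ and put $\beta=\eps/b_J$, so that $e^{\beta y}-1\leq(1+\eps)\beta y$ on $[0,b_J]$. Expanding $e^{\beta Y_J(U)}$ and using independence, we get, for every $\mathcal K$,
\begin{align*}
\E\big[\mathbf 1_{\{Y_J(U)>s_J\}}\Phi_{\mathcal K}(U)\big]
&\leq e^{-\beta s_J}\sum_{Q\subset U}Z_{\mathcal K}(U\setminus Q)\prod_{B'\in Q}\E\big(e^{\beta Y_{J,B'}}-1\big)\\
&\leq e^{-\beta s_J}\exp\Big(\frac{1+\eps}{1-\eps}\,\beta\,\E Y_J\Big)Z_{\mathcal K}(U)
\leq p_JZ_{\mathcal K}(U).
\end{align*}
For $J\in\mathcal K$, apply this to $\mathcal K\setminus\{J\}$. It gives first $Z_{\mathcal K}(U)\geq(1-p_J)Z_{\mathcal K\setminus\{J\}}(U)$, and then
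\begin{equation}\label{tail}
\E\big[\mathbf 1_{\{Y_J(U)>s_J\}}\Phi_{\mathcal K\setminus\{J\}}(U)\big]\leq2p_JZ_{\mathcal K}(U).
\end{equation}
Since $Y_{J,B}\leq t_J$, adding $B$ changes the factor $f_J$ only if $Y_J(U)>s_J$. Hence
\[
\Phi_{\mathcal K}(U)-\Phi_{\mathcal K}(U\cup\{B\})\leq
\sum_{J\in\mathcal K}\frac{Y_{J,B}}{t_J}\,\mathbf 1_{\{Y_J(U)>s_J\}}\Phi_{\mathcal K\setminus\{J\}}(U).
\]
Take expectations. Independence, \eqref{tail} and \eqref{roundHyp} yield \eqref{ratio}.
\end{proof}

\subsection{Classes of cells and partial schedules}

Assume the hypotheses of Proposition \ref{propMain}. Since $\rho<1-\eps$, the row vector $r=\mathbf 1^{\top}\sum_{n\geq0}(W/(1-\eps))^n$ and the column vector $u=\sum_{n\geq0}W^n\mathbf 1$ are finite and positive. They satisfy
\begin{equation}\label{ru}
\sum_ir_iw_{ij}\leq(1-\eps)r_j,\qquad \sum_jw_{ij}u_j\leq u_i .
\end{equation}
One may think of $r_j$ as the rate of $j$, and of $u_j$ as the total effect of one of its spikes. The \emph{classes} are
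\[
V_a=\{j:2^a\leq r_j/u_j<2^{a+1}\},\qquad a\in\mathbb Z .
\]
We treat separately the pulses sent to much slower cells. Put $w''_{il}=w_{il}$ if $r_l<\eps r_i$, put $w''_{il}=0$ otherwise, and let $w'_{il}=w_{il}-w''_{il}$. Then
\begin{equation}\label{split}
\sum_iw''_{il}\leq\sum_i\frac{\eps r_i}{r_l}w_{il}\leq\eps,\qquad
w'_{il}\leq\frac{\delta\,r_l}{\eps\,r_i}.
\end{equation}

Below, an \emph{arc} is a half-open arc $(s,t]$ of an oriented circle, and all measures are finite and nonnegative.

\begin{definition}{\bf (Partial schedules)}
Let $R=\bigcup_{b<a}V_b$ and $F=V\setminus R$. A \emph{partial schedule of level $a$} consists of the following objects on an oriented circle:
\begin{itemize}
\item a nonatomic measure $\nu$ of mass $1/\eps$, and a nonatomic measure $\mu_i$ for each $i\in V$;
\item for each $i\in R$, a finite family of arcs, called its \emph{windows}, and a finite nonempty set of \emph{marks}, with counting measure $N_i$; different cells have no common mark;
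\item for each $l\in F$, a nonatomic measure $\sigma_l$ and a function $q_l$ with values in $[0,\delta]$.
\end{itemize}
With the notation
\[
L_j=\sum_{i\in R}w_{ij}N_i+\sum_{k\in F}w_{kj}\mu_k\qquad(j\in V),
\]
we require four properties.
\begin{itemize}
\item[(P1)] For $l\in F$: \ $\mu_l=\nu+\sigma_l+\sum_{i\in R}w''_{il}\mu_i+\sum_{k\in F}w_{kl}\mu_k$.
\item[(P2)] For $l\in F$ and every arc $J=(s,t]$:
\[
\sum_{i\in R}w'_{il}N_i(J)-\sigma_l(J)=q_l(t)-q_l(s).
\]
\item[(P3)] For $i\in R$ and every arc $J$: \ $N_i(J)\leq\mu_i(J)+5$.
\item[(P4)] For $j\in V_b\subset R$, every arc between consecutive marks of $j$ lies in a window of $j$. No point lies in more than $3/\eps$ windows of $j$, and each such window $J$ satisfies
\[
L_j(J)\leq1+13\eps+11\eps\sum_{d=0}^{a-b-1}2^{-d/8}.
\]
\end{itemize}
\end{definition}

Thus $\sigma_l$ is a continuous version of the pulses $w'_{il}$ sent by the marks, and $q_l$ measures its lag. From (P1)--(P3) and \eqref{split} we get, for every arc $J$,
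\begin{equation}\label{fluidLoad}
L_l(J)\leq\mu_l(J)+\delta+5\eps\qquad(l\in F).
\end{equation}

\begin{lemma}\label{lemStep}
If $\eps_0$ is a sufficiently small absolute constant and there is a partial schedule of level $a$, then there is one of level $a+1$.
\end{lemma}

\subsection{Proof of Lemma \ref{lemStep}}

Put $R'=R\cup V_a$, $F'=F\setminus V_a$ and $h=1/(1-4\eps)\leq1+5\eps$. By (P1), each $\mu_k$ with $k\in V_a$ has mass at least $1/\eps$.

\medskip\noindent{\bf Step 1: the new windows.}
For $k\in V_a$, cut the circle into arcs of a common $\mu_k$-mass $\kappa\in[\eps/2,\eps]$. The windows of $k$ are the unions of $\lfloor h/\kappa\rfloor+2$ consecutive arcs. Every arc of $\mu_k$-mass at most $h$ lies in a window, and each point lies in at most $2h/\eps+2\leq3/\eps$ windows. By \eqref{fluidLoad}, each window $J$ satisfies
\begin{equation}\label{initial}
L_k(J)\leq h+2\eps+\delta+5\eps\leq1+13\eps .
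\end{equation}

\noindent{\bf Step 2: the new marks.}
The marks of $k\in V_a$ are drawn in two rounds. In this step all masses refer to $\mu_k$.

In the first round, cut the circle into segments of a common mass in $[1/\eps,2/\eps]$. Draw one mark in each segment, with law proportional to $\mu_k$. These marks cut the circle into blocks of mass at most $4/\eps$.

In the second round, draw for each block a uniform number $\omega\in[0,h)$. Put marks at the points of the block where the mass, counted from its start, equals $\omega,\omega+h,\omega+2h,\dots$

Within each round, the draws for all the cells of $V_a$ are independent. Almost surely the marks are well defined and distinct, and they avoid the old marks and the endpoints of all the windows. We consider only such outcomes. Each draw produces at most $5/\eps$ marks. Consecutive marks of $k$ enclose a mass of at most $h$, so the arc between them lies in a window.

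Let $J$ be an arc of mass $M$. The expected number of first-round marks in $J$ is at most $\eps M$. Given the first round, the expected number of second-round marks in $J$ is $M/h=(1-4\eps)M$.

For every outcome, $J$ contains at most $\eps M+2$ first-round marks, which cut it into at most $\eps M+3$ pieces. So it contains at most $M/h+\eps M+3$ second-round marks. Hence
\begin{equation}\label{count}
N_k(J)\leq\mu_k(J)+5 .
\end{equation}

\noindent{\bf Step 3: the response of the fluid.}
Fix an outcome. Enlarge the circle by replacing each new mark by a closed interval with the mark at its midpoint. The old measures are carried over and give no mass to these intervals. The cyclic order and the masses are unchanged, so \eqref{count} and (P3) persist. Every window contains an inserted interval entirely or not at all.

Consider the interval inserted at a mark of $k$. Let $l\in F'$, let $q$ be the old value of $q_l$ at that mark, and put $z=\min\{q,w'_{kl}\}$. Add to $\sigma_l$ the mass $z$, spread uniformly over the first half of the interval, and the mass $w'_{kl}-z$, spread uniformly over the second half. Accordingly, let $q_l$ decrease from $q$ to $q-z\geq0$, jump to $\max\{q,w'_{kl}\}\leq\delta$ at the mark, and return to $q$. Doing this at every new mark gives measures $\tilde\sigma_l$ that satisfy (P2) at level $a+1$.

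Keep $\mu_i$ for $i\in R'$, and define $\tilde\mu_l$ for $l\in F'$ by
\begin{equation}\label{newFluid}
\tilde\mu_l=\nu+\tilde\sigma_l+\sum_{i\in R'}w''_{il}\mu_i+\sum_{l'\in F'}w_{l'l}\tilde\mu_{l'} .
\end{equation}
Let $W_{F'}$ be the restriction of $W$ to $F'$. The matrix $\Gamma=\sum_{n\geq0}(W_{F'})^n$ is finite and nonnegative. So \eqref{newFluid} has a unique solution, which consists of nonnegative nonatomic measures. This is (P1) at level $a+1$.

It remains to choose the outcome so that the bound in (P4) holds. Let $J$ be a window of $j\in R'$, and put $e_k=N_k(J)-\mu_k(J)$ for $k\in V_a$. Subtracting the old (P1) from \eqref{newFluid}, we see that the numbers $D_l=\tilde\mu_l(J)-\mu_l(J)$ satisfy
\[
D_l=\sum_{k\in V_a}w'_{kl}e_k+\sum_{l'\in F'}w_{l'l}D_{l'} .
\]
Therefore the new load measure $\tilde L_j$ satisfies
\begin{equation}\label{change}
\tilde L_j(J)-L_j(J)=\sum_{k\in V_a}A_{kj}e_k,\qquad
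A_{kj}:=w_{kj}+\sum_{l,l'\in F'}w'_{kl}\Gamma_{ll'}w_{l'j}.
\end{equation}
The coefficients $A_{kj}\geq0$ do not depend on the outcome.

\medskip\noindent{\bf Step 4: the size of the coefficients.}
Restrict the inequalities \eqref{ru} to $F'$ and iterate them. For $l,l'\in F'$ this gives
\[
\sum_{l''\in F',\,j\in R'}\Gamma_{ll''}w_{l''j}u_j\leq u_l,\qquad
\sum_{k\in V_a,\,l''\in F'}r_kw_{kl''}\Gamma_{l''l'}\leq r_{l'},\qquad
\sum_{l''\in F'}r_{l''}\Gamma_{l''l'}\leq\frac{r_{l'}}\eps .
\]
Insert these in the definition of $A_{kj}$, and use \eqref{ru} and \eqref{split}. We obtain, respectively,
\begin{equation}\label{three}
\sum_{j\in R'}A_{kj}u_j\leq u_k,\qquad
\sum_{k\in V_a}r_kA_{kj}\leq r_j,\qquad
A_{kj}\leq\delta+\frac{\delta}{\eps^2}\,\frac{r_j}{r_k}.
\end{equation}

Let $j\in V_{a-d}$ with $d\geq0$. Call $k\in V_a$ \emph{fast for $j$} if $r_k>\eps^{-1}2^{d/2}r_j$, and \emph{slow for $j$} otherwise. By \eqref{count} and the second inequality in \eqref{three}, every outcome satisfies
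\begin{equation}\label{fast}
\sum_{k\text{ fast for }j}A_{kj}e_k\leq5\eps\,2^{-d/2}.
\end{equation}
If $k$ is slow for $j$, the definition of the classes gives
\[
\frac{u_k}{u_j}\leq2^{1-d}\,\frac{r_k}{r_j}\leq\frac2\eps\,2^{-d/2}.
\]
The first inequality in \eqref{three} then implies, for each $k\in V_a$,
\begin{equation}\label{row}
\sum_{j\in V_{a-d}:\ k\text{ slow for }j}A_{kj}\leq\frac2\eps\,2^{-d/2}.
\end{equation}
It also implies $A_{kj}\leq u_k/u_j$. Multiplying this by the third inequality in \eqref{three}, we get, when $k$ is slow for $j$,
\begin{equation}\label{entry}
A_{kj}^2\leq\frac{2\delta}\eps\,2^{-d/2}+\frac{2\delta}{\eps^2}\,2^{-d}\leq4\eps^7\,2^{-d/2}.
\end{equation}

\noindent{\bf Step 5: the choice of the outcome.}
We apply Lemma \ref{lemRound} to the first round and then, with its outcome fixed, to the second. The indices $B$ are the draws of the round. The indices $J$ are the windows of the cells of $R'$, each labelled by its cell. For a draw $B$ of $k$ and a window $J$ of $j\in V_{a-d}$, put
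\[
Y_{J,B}=A_{kj}\cdot\#\{\text{marks of the draw $B$ in }J\}
\]
if $k$ is slow for $j$, and $Y_{J,B}=0$ otherwise. A draw has at most $5/\eps$ marks, so by \eqref{entry} we can take
\[
b_J=10\,\eps^{5/2}\,2^{-d/4},\qquad t_J=\eps\,2^{-d/8}\geq b_J .
\]
Then $p_J\leq p_*:=\exp\big(-1/(10\sqrt\eps)\big)$. A mark lies in at most $3/\eps$ windows of each cell. So \eqref{row} gives, for every $B$,
\[
\sum_J\frac{p_J}{t_J}\,Y_{J,B}
\leq\sum_{d\geq0}\frac{p_*2^{d/8}}\eps\cdot\frac5\eps\cdot\frac3\eps\cdot\frac{2\cdot2^{-d/2}}\eps
\leq\frac{150\,p_*}{\eps^4}.
\]
Choose $\eps_0$ so that the last quantity is at most $\eps/2$ for all $\eps\leq\eps_0$. This choice does not involve $W$, and it ensures \eqref{roundHyp}.

Add the conclusions of the lemma for the two rounds, and use the expectations found in Step 2. We obtain an outcome such that, for every window $J$ of every $j\in V_{a-d}$ and every $d\geq0$,
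\[
\sum_{k\text{ slow for }j}A_{kj}N_k(J)\leq(1+3\eps)(1-3\eps)\sum_{k\text{ slow for }j}A_{kj}\mu_k(J)+6t_J .
\]
The slow cells therefore contribute at most $6\eps2^{-d/8}$ to \eqref{change}. Together with \eqref{fast}, this gives
\[
\tilde L_j(J)\leq L_j(J)+11\eps\,2^{-d/8}.
\]
By \eqref{initial} when $d=0$, and by the old (P4) when $d\geq1$, this is the bound in (P4) at level $a+1$. \qed

\subsection{Proof of Proposition \ref{propMain} and of Theorem \ref{thmMain}, Part (b)}

If $a$ is so small that $R=\emptyset$, a partial schedule exists: take $\nu$ uniform, take $\sigma_l=0$ and $q_l=0$, and solve (P1). Finitely many applications of Lemma \ref{lemStep} lead to $F=\emptyset$. Reading the marks in cyclic order then gives a schedule. Every gap of $j$ lies in a window $J$ of $j$, so its load is at most
\[
L_j(J)\leq1+13\eps+\frac{11\eps}{1-2^{-1/8}}<1+150\eps .
\]
This proves the proposition.

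Now let $c=\eps_0^9/2$, and suppose that $\rho<1$ and $\delta\leq c(1-\rho)^9$. Put $\eps=\eps_0(1-\rho)$, so that $\rho\leq1-200\eps$. The matrix $(1+150\eps)W$ has spectral radius at most $1-50\eps$ and entries at most $2\delta\leq\eps^9$. By the proposition it has a schedule of load smaller than $1+150\eps$. For $W$, the same schedule has load smaller than $1$. Theorem \ref{thmCriterion} completes the proof. \qed

\section{The proofs of the explicit conditions}\label{secExplicit}

\subsection{Proof of Theorem \ref{thmExplicit}}

We split overloaded gaps as one splits the full nodes of a B-tree \cite{BM}. Fix $a>\rho$ with $2a+\delta<1$, and start from the word $12\cdots m$. While some gap of some letter $j$ has load greater than $2a+\delta$, insert $j$ in it, just after the shortest initial part of load at least $a$. That part has load smaller than $a+\delta$, so both new gaps have load at least $a$. The loads of the other gaps do not decrease.

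Thus, at every stage, a letter either occurs once or has only gaps of load at least $a$. If $n_j$ is the number of occurrences of $j$, the loads of its gaps add up to $\sum_in_iw_{ij}$. Hence
\[
n_j\leq1+\frac1a\sum_in_iw_{ij}\qquad\text{for all }j.
\]
Since $a>\rho$, iteration bounds $n$ by the fixed vector $\mathbf 1^{\top}\sum_{k\geq0}(W/a)^k$. So the process stops, at a schedule of load at most $2a+\delta<1$, and Theorem \ref{thmCriterion} applies.

For the second assertion, take three cells with
\[
w_{21}=w_{31}=w_{32}=\tfrac12,\qquad w_{12}=\tfrac14,\qquad w_{13}=w_{23}=\eta\in(0,\tfrac12).
\]
In a schedule of load smaller than $1$, a gap of the cell $1$ has at most one letter. So the subword $1\,3\,1$ occurs. It sends the weight $\frac14+\frac12+\frac14=1$ to the cell $2$, which is a contradiction. This network therefore forces coalitions. It has $\delta=1/2$, and $\rho\to1/\sqrt8$ as $\eta\to0$. So for any $C<\sqrt2$ it satisfies $C\rho+\delta<1$ when $\eta$ is small. \qed

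\subsection{Proof of Theorem \ref{thmOneD}}

\noindent\emph{A priority rule.}
We adapt the rule Reduce-Fastest of \cite{Ga} to matrices. Let $r$ be a positive vector with $\sum_ir_iw_{ij}=\rho r_j$, and number the cells so that $r_1\geq\dots\geq r_m$. The function
\[
\Lambda(x)=\frac{x(x+\delta)}{x-\rho}
\]
satisfies $\Lambda(2\rho)=4\rho+2\delta<1$. Fix $x>\rho$, not a sum of entries of $W$, such that $\Lambda:=\Lambda(x)<1$.

Start with counters $z_1=\dots=z_m=0$. At each step choose the smallest $j<m$ with $z_j>x$, or $j=m$ if there is none. Set $z_j=0$ and add $w_{jk}$ to every other $z_k$. We claim that $z_j\leq\Lambda$ at all times.

Suppose first that $j<m$ and that at present $z_j>x$. Go back to the last step before which $z_1,\dots,z_j\leq x$. If $j=m$, go back instead to the last step that chose $m$; note that the first step does. In both cases $z_1,\dots,z_j\leq x+\delta$ just after that step. Each step since then has chosen a cell $i\leq j$ and erased more than $x$ from its counter. If $i$ has been chosen $n_i$ times since then, we have
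\[
xn_i\leq x+\delta+\sum_{k\leq j}n_kw_{ki}\leq x+\delta+\rho qr_i,\qquad\text{where } q=\max_{k\leq j}\frac{n_k}{r_k}.
\]
Taking an index $i$ that attains the maximum gives $qr_j\leq qr_i\leq(x+\delta)/(x-\rho)$. Therefore $z_j\leq x+\delta+\rho qr_j\leq\Lambda$, as claimed.

The counters take finitely many values, so the sequence of choices is eventually periodic. Every cell is chosen at least once in any $N=\lceil1/\min_{i\neq j}w_{ij}\rceil$ consecutive steps.

\medskip\noindent\emph{The cells.}
Choose $\zeta>0$ such that $\Lambda+2\zeta<1$ and no sum of entries of $W$, including $0$, is within $2\zeta$ of $x$. Put $M=2N/\zeta$ and $X_j=[0,2]$. Take $g_m=1$, and for $j<m$ take $g_j$ smooth and positive with
\[
g_j(S)=1/M\ \text{ for }S\leq x-\zeta,\qquad g_j(S)=M^{m-j}\ \text{ for }S\geq x+\zeta .
\]
We show by induction that the network follows the rule, and that $S_k-z_k$, which vanishes at each reset of $k$, grows by at most $1/M$ per step. The latter implies $0\leq S_k-z_k\leq\zeta/2$.

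By these bounds, a cell $k<m$ has speed $M^{m-k}$ if $z_k>x$, and speed $1/M$ otherwise. The cell $j$ chosen by the rule reaches its goal within the time $M^{j-m}\leq1$. Every other cell has speed at most $M^{m-j-1}$, so it advances by at most $1/M$. Even after the pulse from $j$, its satisfaction is at most $\Lambda+\zeta/2<1$. Hence $j$ spikes alone, which completes the induction.

After a small perturbation, errors accumulate in each cell during at most $N$ steps before it is reset. The same induction then gives $|S_k-z_k|\leq\zeta$, which is enough for the same sequence of clusters. \qed

\section{Proof of Corollary \ref{corPinwheel}}\label{secCor}

A gap of $j$ with $n$ letters has load $n\Delta_j/\theta_j$. This is smaller than $1$ exactly when $n\leq K_j-1$. So the schedules of load smaller than $1$ are the periodic solutions of the pinwheel problem. A solvable instance has a periodic solution, by the argument of Lemma \ref{lemCyclic}. Theorem \ref{thmCriterion} now gives (a).

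In a solution, the letter $j$ has frequency at least $1/K_j$, so $\sum_j1/K_j\leq1$. Kawamura's theorem \cite{Ka} states that every instance with integer periods and $\sum_j1/K_j\leq5/6$ is solvable. The instance $(2,2)$ is solvable, while $(2,3,K)$ is not solvable for any $K$: the subword $1\,3\,1$ would occur, and it omits $2$. This proves (b).

For unit pulses and integer goals we have $K_j=\theta_j$. Solvability of the pinwheel problem, with the periods listed in binary, is PSPACE-complete \cite[Theorem 1.1]{Fo}. Since PSPACE is closed under complement, (c) follows from (a). \qed

\end{document}
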